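# Mixed $l_2/l_q$ Recovery of a Few Long Blocks: A Critical Exponent and the Gaussian Measurement Count below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Gaussian measurements are needed for global mixed $l_2/l_q$ minimization to recover every signal with at most $k$ nonzero blocks, among $m\ge 2k+1$ blocks of length $d$. Here $k$ and $q$ are fixed and $d\to\infty$. At least $2kd$ measurements are always needed, and we study the surplus. We find an explicit critical exponent $q_k$, with $q_1=1/2$. For $q>q_k$ the surplus is at least proportional to $d$. For $q<q_k$ and $\log m=o(d)$ it is, with high probability, the integer part of
$$(1+o(1))\,\frac{4kq}{1-2q}\cdot\frac{\log m}{\log(d/\log m)}.$$
When $m$ is a power of $d$, this determines the count to a single measurement, apart from boundary cases. For $q<q_k$ and a fixed surplus, we also find the failure probability up to a factor $1+o(1)$.

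## 1. Introduction and Main Results

Signals whose nonzero entries form groups occur in microarray analysis, color imaging, and multiband sampling. Split $x\in\mathbb R^{md}$ into blocks $x[1],\dots,x[m]$ of length $d$, and call $x$ block $k$-sparse if at most $k$ blocks are nonzero. Given $y=\Phi x$ with $\Phi\in\mathbb R^{M\times md}$, and $0<q\le1$, the mixed $l_2/l_q$ method solves
$$\min_z\ \|z\|_{2,q}^q=\sum_{i=1}^m\|z[i]\|_2^q\quad\text{s.t.}\quad \Phi z=y. \tag{1}$$

Han et al. [1] gave a sufficient number of Gaussian measurements for uniform recovery by (1). The bound displayed in their proof has the form
$$M\ge C_1(q)\,kd+C_2(q)\,k\log(m/k). \tag{2}$$
Related sufficient bounds are due to Chartrand and Staneva [2] for $d=1$, to Eldar and Mishali [3] for $q=1$, and to Wang et al. [4]. Necessary conditions with both kinds of terms, up to constants, are known for $d=1$ [5] and for $q=1$ [6].

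No matrix with $M<2kd$ can succeed, and several works approach this limit. Stojnic et al. [7] do so for $q=1$, long blocks, and $M/(md)$ close to one; see [8] for other ratios. Wang et al. [9] do so for $d=1$, $M/m\to1$, and $q\to0$. For $d=1$, Sun [10] showed that injectivity on $k$-sparse vectors implies recovery for some small $q$ depending on the matrix. These results do not say whether exactly $2kd$ Gaussian measurements can suffice for a fixed $q$, or how many more are needed otherwise. We answer both questions for fixed $k$, long blocks, and $q$ below a critical value, and we show that this value is sharp.

**Definition 1.** A matrix $\Phi$ is *exact* if every block $k$-sparse $x$ is the unique global minimizer of (1) with $y=\Phi x$. For an infinite sequence of independent standard Gaussian rows in $\mathbb R^{md}$, let $M^*$ be the least $M$ such that the first $M$ rows form an exact matrix.

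Adding rows preserves exactness, so an $M$-row Gaussian matrix is exact with probability $P(M^*\le M)$. Put
$$q_k=\frac{\log(1+1/k)}{\log\big(1+(1+\sqrt{2k+2})/k\big)},\qquad \theta=\frac1{2q}-1. \tag{3}$$
Since $1+1/k\le\sqrt{2k+2}$, we have $q_k\le q_1=1/2$. Thus $\theta>0$ when $q<q_k$. "With high probability" means with probability tending to one as $d\to\infty$.

**Theorem 2.** *Fix $k\ge1$ and $q\in(0,1]$, and let $m=m(d)\ge2k+1$.*

*(i) If $q>q_k$, there is $c=c(k,q)>0$ such that $M^*\ge(2k+c)d$ with high probability.*

*(ii) If $q<q_k$ and $\log m=o(d)$, then for every $\varepsilon\in(0,1)$, with high probability,*
$$\lfloor(1-\varepsilon)\Lambda\rfloor\le M^*-2kd\le\lfloor(1+\varepsilon)\Lambda\rfloor,\qquad \Lambda=\frac{4kq}{1-2q}\cdot\frac{\log m}{\log(d/\log m)}. \tag{4}$$

In particular, suppose that $q<q_k$, that $\log m/\log d\to\gamma\in[0,\infty)$, and that $4kq\gamma/(1-2q)$ is not a positive integer. Then, with high probability,
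$$M^*=2kd+\Big\lfloor\frac{4kq\gamma}{1-2q}\Big\rfloor. \tag{5}$$
In the setting of (ii), the first constant in (2) can therefore be lowered to exactly $2$, and the second term shrinks by a factor of order $\log(d/\log m)$. No further improvement is possible.

The next theorem describes the transition between consecutive values in (5). Let $W$ be the sum of the $k$ largest of $2k$ independent standard normal variables, minus the sum of the $k$ smallest.

**Theorem 3.** *Fix $k\ge1$, $0<q<q_k$, and an integer $s\ge1$. Let $m=m(d)\ge2k+1$, and let $\Phi$ be Gaussian with $M=2kd+s-1$ rows. As $d\to\infty$,*
$$P(\Phi\text{ is not exact})=(1+o(1))(1-e^{-\lambda}),$$
*where*
$$\lambda=\binom m{2k}\kappa\,d^{-\theta s},\qquad \kappa=\frac1{s!}\Big(\frac q{\sqrt2}\Big)^{s/q}E\,W^{s/q}. \tag{6}$$

The proofs do not use restricted isometry constants. Below $q_k$, failure comes from a nearly singular submatrix on $2k$ blocks. The block norms of its least singular vector differ by about $d^{-1/2}$. Completing this vector to a null vector costs about $(\sigma_1/\sqrt d)^q$, where $\sigma_1$ is the least singular value. Recovery fails when the cost is smaller than the imbalance.

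Section 2 contains the lemmas and Section 3 proves the theorems. Section 4 evaluates the formulas in examples, and Section 5 concludes.

## 2. Fundamental Lemmas

Write $n=2k$, $p=nd$, and $M=p+s-1$. Gaussian matrices have independent $N(0,1)$ entries, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ depend only on $k,q$ and may change from line to line. We take $d$ sufficiently large. For a set $S$ of blocks, $h_S$ and $\Phi_S$ denote restrictions.

We use two standard facts.

* (See [11].) With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$.
* (Gordon [12].) Let $\Omega$ be a subset of the unit sphere with Gaussian width $\omega=E\sup_{h\in\Omega}\langle g,h\rangle<\sqrt{M-1}$. Then $\ker\Phi$ meets $\Omega$ with probability at most $\exp(-(\sqrt{M-1}-\omega)^2/2)$.

If $a_1\ge a_2\ge\cdots$ are the block norms of $h$, put
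$$D(h)=\sum_{i\le k}a_i^q-\sum_{i>k}a_i^q=\max_{|T|=k}\big(\|h_T\|_{2,q}^q-\|h_{T^c}\|_{2,q}^q\big).$$
On $\mathbb R^p$, let $B_i$ be the projection onto block $i$ minus $I/n$. For a unit vector $u\in\mathbb R^p$, put
$$\Delta(u)=\max_i|\langle u,B_iu\rangle|=\max_i\big|\|u[i]\|^2-1/n\big|.$$
A *bad vector* is a nonzero $h\in\ker\Phi$ with $D(h)\ge0$. The first assertion below is the usual null space property [5, 7].

**Lemma 4.** *A matrix is exact if and only if it has no bad vector. In particular, $M^*\ge p$. Moreover, for all $h,z$ and every unit $u\in\mathbb R^p$,*
$$|D(h+z)-D(h)|\le\|z\|_{2,q}^q,\qquad \tfrac q2\Delta(u)\le D(u)\le n^2\Delta(u). \tag{7}$$

*Proof.* The triangle inequality for $\|\cdot\|_{2,q}^q$ gives the first inequality in (7). It also gives $\|x+h\|_{2,q}^q\ge\|x\|_{2,q}^q-D(h)$ for block $k$-sparse $x$. Conversely, if $h$ is bad and $T$ indexes its $k$ largest blocks, then $-h_{T^c}$ has the same measurements as $h_T$ and no larger objective. If $M<p$, there is a null vector on $2k$ blocks, and it is bad.

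For the last two bounds, use $D(u)\ge a_1^q-a_n^q\ge\frac q2(a_1^2-a_n^2)$ and $|(1+t)^{q/2}-1|\le|t|$ for $t\ge-1$. □

The critical exponent comes from the following inequality. The reduction to two values in its proof is familiar from comparisons of entropies [13].

**Lemma 5.** *Let $a_1\ge a_2\ge\cdots\ge0$ be nonzero and summable, with $\|a\|_1^2\ge2k\|a\|_2^2$. Then, for $r=q_k$,*
$$\sum_{i\le k}a_i^r\le\sum_{i>k}a_i^r.$$

*Proof.* Normalize so that $\sum_{i\le k}a_i=k$. Then $\sum_{i\le k}a_i^r\le k\le\sum_{i\le k}a_i^2$. The tail $(a_i)_{i>k}$ is nonzero. Write it as $k\tau w$, where $w$ is a probability vector, and put $x=1-k\|w\|_2^2$. The hypothesis gives
$$(1+\tau)^2\ge2+2\tau^2(1-x),\quad\text{that is,}\quad 2\tau^2x\ge(1-\tau)^2.$$
Hence $x\ge0$ and $1/\tau\le1+\sqrt{2x}$. It suffices to prove
$$\Big(k^{r-1}\sum_iw_i^r\Big)^{1/r}\ge1+\sqrt{2x}. \tag{8}$$

By Hölder's inequality, the left side is at least $(1-x)^{1-1/r}$. The convex function $(1-x)^{1-1/r}-1-\sqrt{2x}$ vanishes at $0$. By (3), it also vanishes at $1/(k+1)$. This proves (8) for $x=0$ and for $x\ge1/(k+1)$.

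Now let $0<x<1/(k+1)$, so that $k<\|w\|_2^{-2}<k+1$. By truncation and renormalization we may assume that $w$ has finite length. Minimize $\sum w_i^r$ over probability vectors of this length with the given Euclidean norm.

The positive entries of a minimizer are not all equal, because $\|w\|_2^{-2}$ is not an integer. So the two constraints have independent gradients on its support. The positive entries are then zeros of $f'$, where $f(y)=y^r-\alpha y-\beta y^2$ for some multipliers $\alpha,\beta$. Since $f'$ is strictly convex, they take exactly two values, and $f''<0$ at the smaller one. If the smaller value occurred at two indices $i,j$, the second-order necessary condition would fail in the tangent direction $e_i-e_j$.

Thus the positive part of $w$ is proportional to $(1,\dots,1,y)$ with $0<y<1$. The range of $\|w\|_2^{-2}$ forces exactly $k$ ones. Inequality (8) becomes $\phi(y)\ge0$, where
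$$\phi(y)=\Big(1+\frac{y^r}k\Big)^{1/r}-1-\frac{y+g(y)}k,\qquad g(y)=\sqrt{4ky-2(k-1)y^2}.$$
By (3), $\phi(0)=\phi(1)=\phi'(1)=0$. Also $\phi''=\phi_1-\phi_2$, where
$$\phi_1=\frac{4k}{g^3},\qquad \phi_2=\frac{1-r}k\Big(1+\frac{y^r}k\Big)^{1/r-2}y^{r-2}.$$
Since $r\le1/2$, on $(0,1]$ we have
$$y\Big(\log\frac{\phi_1}{\phi_2}\Big)'=(1-2r)\Big(\frac12-\frac{y^r}{k+y^r}\Big)+\frac{3(k-1)y}{4k-2(k-1)y}\ge0.$$
So $\phi$ is concave on $[0,y_0]$ and convex on $[y_0,1]$, for some $y_0\in[0,1]$. It is nonnegative on the convex part because $\phi(1)=\phi'(1)=0$. It is then nonnegative at both ends of the concave part, and hence everywhere. □

**Lemma 6.** *Let $v$ be uniform on the unit sphere of $\mathbb R^p$.*

*(a) $P(|\langle v,B_iv\rangle|>t)\le2e^{-cpt^2}$ for all $t>0$.*

*(b) $\sqrt d\,D(v)$ converges to $q\,2^{-1/2}n^{-q/2}W$ in distribution and in all positive moments.*

*(c) There is $c_0>0$ such that $P(\Delta(v)\ge c_0\sqrt{s/d})\ge e^{-Cs}$ for $1\le s\le d$.*

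*Proof.* Part (a) is concentration on the sphere for a centered $2$-Lipschitz function.

Write $v=g/\|g\|$ with $g$ standard Gaussian. By the central limit theorem, the numbers $\sqrt d(\|v[i]\|^2-1/n)$ converge jointly to $\sqrt2(Z_i-\bar Z)/n$. Here the $Z_i$ are independent standard normal variables and $\bar Z$ is their average. Expanding $t^{q/2}$ at $t=1/n$ gives the limit in (b). The moments converge by (a) and (7).

For (c), put $\tau=\frac12\sqrt{s/d}$ and $\mathcal A=\{\|g[1]\|^2\ge(1+\tau)d\}$. This event has probability at least $c$ under the law $N(0,(1+\tau)I_d)$. The density of that law relative to $N(0,I_d)$ has second moment $(1-\tau^2)^{-d/2}\le e^{s/4}$. So $P(\mathcal A)\ge c^2e^{-s/4}$ by the Cauchy–Schwarz inequality. Independently, the other blocks have total squared norm at most $(n-1)d$ with probability at least $c$. On both events,
$$\|v[1]\|^2\ge\frac{1+\tau}{n+\tau}\ge\frac1n+\frac\tau{3n}. \qquad □$$

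The density comparison in the next lemma follows Edelman [14] and Chen and Dongarra [15].

**Lemma 7.** *Let $p,s$ be any positive integers. Let $G$ and $G'$ be Gaussian of sizes $(p+s-1)\times p$ and $(p+s)\times(p-1)$, with singular values $\sigma_1\le\dots\le\sigma_p$ and $\sigma_2'\le\dots\le\sigma_p'$.*

*(a) For every Borel set $\mathcal E$,*
$$P\big(\sigma_1\le x,\ (\sigma_j)_{j\ge2}\in\mathcal E\big)\le\frac{(x\sqrt{p+s})^s}{s!}\,P\big((\sigma'_j)_{j\ge2}\in\mathcal E\big).$$

*(b) If $p\ge\max(s,2)$ and $x\le s/(20\sqrt p)$, then $P(\sigma_1\le x)\ge(c\sqrt p\,x/s)^s$.*

*(c) For fixed $s$, $P(\sigma_1\le x)=(1+O(px^2+1/p))(x\sqrt p)^s/s!$.*

*Proof.* The ordered variables $t_j=\sigma_j^2$ have density proportional to
$$\prod_j t_j^{s/2-1}e^{-t_j/2}\prod_{i<j}(t_j-t_i).$$
Factor $t_j$ out of each $t_j-t_1$. The ratio of the normalizing constants for $G$ and $G'$ is $2^{s/2-1}\Gamma(\frac{p+s}2)/(\Gamma(\frac p2)\Gamma(s))$ [15, (3.14)]. Hence the left side of (a) equals
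$$\frac{A}{(s-1)!}\int_0^xy^{s-1}e^{-y^2/2}\,E\Big[1_{\mathcal E}(\sigma')\prod_{j\ge2}\Big(1-\frac{y^2}{\sigma_j'^2}\Big)_+\Big]dy, \tag{9}$$
where $A=2^{s/2}\Gamma(\frac{p+s}2)/\Gamma(\frac p2)=E\chi_p^s$. We have
$$(p-1)^{s/2}\le(E\chi_p)^s\le A\le(E\chi_p^{2s})^{1/2}\le(p+s)^{s/2}.$$
This proves (a).

The mean of an inverse Wishart matrix gives $E\sum_j\sigma_j'^{-2}=(p-1)/s$. Together with $\prod(1-b_j)_+\ge1-\sum b_j$ for $b_j\ge0$, this proves (c).

Part (a), applied to $G'$, shows that $\sigma_2'\ge s/(10\sqrt p)$ with probability at least $3/4$. By Markov's inequality, $\sum_j\sigma_j'^{-2}\le2p/s$ with probability at least $1/2$. On both events, the product in (9) is at least $\exp(-4px^2/s)\ge e^{-s}$. Also $e^{-x^2/2}\ge e^{-s}$. This proves (b). □

Return to $p=nd$, and let $s\le d$. The right singular vectors $v_1,\dots,v_p$ of $G$, with random signs, form a Haar orthogonal matrix independent of the singular values. Let $\Pi_j$ be the projection onto the span of $v_1,\dots,v_j$, with $\Pi_j=I$ for $j\ge p$.

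Fix a large constant $C_0\ge1$. Let $J$ be the largest $j\in\{2,\dots,p\}$ for which
$$\sigma_j<\frac j{30\sqrt p}\quad\text{or}\quad\max_i\|\Pi_jB_i\Pi_j\|>C_0\sqrt{j/p}, \tag{10}$$
and put $J=1$ if there is none. The scale $j/\sqrt p$ for $\sigma_j$ goes back to Szarek [16].

**Lemma 8.** *For all $t\ge1$ and $x>0$,*
$$P(J\ge t)\le Ce^{-t},\qquad P(\sigma_1\le x,\ J\ge t)\le Ce^{-t}\frac{(x\sqrt{p+s})^s}{s!}. \tag{11}$$
*Almost surely, for every unit $u$, every $i$, and every integer $j>J$,*
$$\big|\langle u,B_iu\rangle-\langle\Pi_ju,B_i\Pi_ju\rangle\big|\le C\|Gu\|/\sqrt j, \tag{12}$$
$$\Delta(u)\le C\sqrt{J/d}+C\big(\|Gu\|/\sqrt d\big)^{1/2}. \tag{13}$$

*Proof.* Consider a Gaussian matrix with at most $2p$ rows and no more columns than rows. Its $j$th smallest singular value is at least the least singular value after deleting $j-1$ columns. By Lemma 7(a), it is below $j/(15\sqrt p)$ with probability at most $(e\sqrt3/15)^j\le e^{-j}$. So the first alternative in (10) has probability at most $e^{1-j}$, both for $\sigma_j$ and for $\sigma_j'$.

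Apply Lemma 6(a) on a $1/4$-net of size $9^j$ in the unit sphere of $\mathbb R^j$. For large $C_0$, this shows that the second alternative has probability at most $2ne^{-j}$. That event is independent of the singular values. Summing over $j\ge t$ and using Lemma 7(a) proves (11).

Put $u_b=\Pi_{2^bj}u$ for $b\ge0$. For $b\ge1$, both $u_b$ and $u_{b-1}$ lie in the range of $\Pi_{2^bj}$, and
$$\|u_b-u_{b-1}\|\le\frac{30\sqrt p\,\|Gu\|}{2^{b-1}j}.$$
Consequently,
$$|\langle u_b,B_iu_b\rangle-\langle u_{b-1},B_iu_{b-1}\rangle|\le2C_0\sqrt{2^bj/p}\,\|u_b-u_{b-1}\|\le C2^{-b/2}\|Gu\|/\sqrt j.$$
Summation gives (12), and hence $\Delta(u)\le C_0\sqrt{j/p}+C\|Gu\|/\sqrt j$. Taking $j=J+\lceil\sqrt p\,\|Gu\|\rceil$ gives (13). □

For a set $S$ of $n$ blocks, write $\sigma_j(S)$, $v_1(S)$, and $J(S)$ for these objects when $G=\Phi_S$.

**Lemma 9.** *Let $s\le d$. Suppose that each event $F_S$ depends only on $\Phi_S$ and implies $\sigma_1(S)\le x$ and $\Delta(v_1(S))\le1/(2n)$. Then, for $S\ne S'$,*
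$$P(F_S\cap F_{S'})\le(C\sqrt d\,x/s)^s\,P(F_{S'}).$$

*Proof.* Choose $i\in S\setminus S'$ and condition on all blocks of $\Phi$ except $\Phi_i$. Projecting $\Phi_i$ onto the orthogonal complement of the range of $\Phi_{S\setminus\{i\}}$ gives a $(d+s-1)\times d$ Gaussian matrix $H$. On $F_S$ we have $\|Hv_1[i]\|\le x$ and $\|v_1[i]\|^2\ge1/(2n)$. So the least singular value of $H$ is at most $\sqrt{2n}\,x$. Apply Lemma 7(a). □

**Lemma 10.** *Let $q<q_k$. There is $c_1>0$ such that the following holds whenever $1\le s\le d$ and $\log m\le c_1d$. Outside an event of probability $3e^{-c_1d}$, we have $\max_i\|\Phi_i\|\le C\sqrt d$. Outside the same event, every bad vector $h$, with $S$ indexing its $n$ largest blocks and $u=h_S/\|h_S\|$, satisfies*
$$\|\Phi_Su\|\le C\sqrt d\,(J(S)/d)^{1/(2q)}. \tag{14}$$
*Consequently,*
$$P(\Phi\text{ is not exact})\le m^{2k}(Cs/d)^{\theta s}+3e^{-c_1d}. \tag{15}$$

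*Proof.* We first claim that for every $\eta>0$ there is $\varepsilon>0$, independent of $m$ and $d$, such that
$$\|h\|=1,\quad D(h)\ge0,\quad\Delta(u)\ge\eta\quad\Longrightarrow\quad\|h\|_{2,1}\le(1-\varepsilon)\sqrt n. \tag{16}$$
Otherwise, take a sequence of counterexamples with $\varepsilon\to0$. Their sorted block norms satisfy $a_i\le(k/(i-k))^{1/q}$ for $i>k$. Since $q<1$, a subsequence converges in $l_1$. The limit $a$ has $\|a\|_2=1$ and $\|a\|_1^2\ge n$, so $a_k>0$. Put $b=a/a_k$ and $r=q_k$. Fatou's lemma and Lemma 5 give
$$\sum_{i\le k}b_i^r\ge\sum_{i\le k}b_i^q\ge\sum_{i>k}b_i^q\ge\sum_{i>k}b_i^r\ge\sum_{i\le k}b_i^r.$$
Equality holds throughout. Since $q<r$, the sequence $b$ consists of exactly $2k$ ones followed by zeros. This contradicts $\Delta(u)\ge\eta$ and proves the claim.

The set of vectors on the left of (16) has Gaussian width at most
$$(1-\varepsilon)\sqrt n\;E\max_i\|g[i]\|\le(1-\varepsilon)\sqrt n\,(\sqrt d+\sqrt{2\log m}).$$
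For small $c_1=c_1(\eta)\le1/2$, Gordon's theorem shows that $\ker\Phi$ misses this set with probability at least $1-e^{-c_1d}$. Also $\max_i\|\Phi_i\|\le C\sqrt d$ with probability at least $1-2me^{-d}$, where $C$ does not depend on $\eta$.

On these events, let $h$ be bad and scale it so that $h_S=u$. Then $\Delta(u)<\eta$, and $D(h)\ge0$ gives
$$\|h_{S^c}\|_{2,1}\le\|h_{S^c}\|_{2,q}\le D(u)^{1/q}. \tag{17}$$
Since $\Phi_Su=-\Phi_{S^c}h_{S^c}$, it follows from (7) that $\|\Phi_Su\|\le C\sqrt d\,\Delta(u)^{1/q}$. Substituting in (13), we obtain
$$\Delta(u)\le C\sqrt{J(S)/d}+C\Delta(u)^{1+\theta}.$$
Choose $\eta$ with $C\eta^\theta\le1/2$. The last term can then be absorbed, which proves (14).

Finally, $\sigma_1(S)\le\|\Phi_Su\|$. By (11), for a fixed $S$,
$$P\big(\sigma_1(S)\le C\sqrt d\,(J(S)/d)^{1/(2q)}\big)\le\frac{C^sd^{-\theta s}}{s!}\sum_{t\ge1}e^{-t}t^{s/(2q)}\le(Cs/d)^{\theta s}.$$
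A union bound over $S$ proves (15). □

## 3. Proofs of Theorems

*Proof of Theorem 2.* (i) We use Wachter's theorem [17] in the following form. Take a uniformly random subspace and a fixed subspace whose relative dimensions tend to $\alpha$ and $\beta$, with $0<\alpha<\beta$ and $\alpha+\beta<1$. The empirical law of the squared cosines of their principal angles converges in probability to a law whose support has upper endpoint
$$\mu_+=\big(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\big)^2.$$

Let $M=\lfloor(2k+c)d\rfloor$ with $0<c<1$, and let $V$ be the kernel of the first $2k+1$ blocks of $\Phi$. Put $T=\{1,\dots,k\}$. Choose $h$ uniformly among the unit vectors of $V$ that maximize $\mu=\|h_T\|^2$. With $\alpha=(1-c)/(2k+1)$ and $\beta=k/(2k+1)$, Wachter's theorem gives $\mu\ge\mu_+-o(1)$ with high probability.

The law of $h$ is invariant under $O(kd)\times O((k+1)d)$. So the block norms within each of the two parts are asymptotically equal. With high probability,
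$$D(h)\ge k\Big(\frac{\mu_+}k\Big)^{q/2}-(k+1)\Big(\frac{1-\mu_+}{k+1}\Big)^{q/2}-o(1). \tag{18}$$
At $c=0$ we have
$$\sqrt{\mu_+}=\frac{k\sqrt2+\sqrt{k+1}}{2k+1},\qquad\sqrt{1-\mu_+}=\frac{\sqrt k\,(\sqrt{2k+2}-1)}{2k+1}.$$
Hence
$$t:=\sqrt{\frac{k(1-\mu_+)}{(k+1)\mu_+}}=\frac k{k+1+\sqrt{2k+2}}.$$
The condition $q>q_k$ says precisely that $(k+1)t^q<k$. So the main term of (18) is positive at $c=0$, and by continuity for small $c>0$. Then $h$ is bad with high probability.

(ii) Put $L=\log m$ and $R=\log(d/L)$. Then $R\to\infty$ and $\Lambda=nL/(\theta R)$.

For the upper bound, take $s=\lfloor(1+\varepsilon)\Lambda\rfloor+1$. Then $s\le2L$ for large $d$, and
$$\log\big(m^n(Cs/d)^{\theta s}\big)\le nL-\theta s(R-C)\le-\theta s\Big(\frac{\varepsilon R}{1+\varepsilon}-C\Big)\to-\infty.$$
By (15), $M^*\le p+s-1$ with high probability.

For the lower bound, take $s=\lfloor(1-\varepsilon)\Lambda\rfloor$. By Lemma 4 we need only consider those $d$ for which $s\ge1$. Along them, $m\to\infty$, $s=o(L)$, and $\log(d/s)\le R+O(\log R)$. We show that $M=p+s-1$ rows fail with high probability.

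For a small constant $c_2$, put $x=c_2\sqrt d\,(s/d)^{1/(2q)}$ and
$$F_S=\big\{\sigma_1(S)\le x,\ \ c_0\sqrt{s/d}\le\Delta(v_1(S))\le1/(2n)\big\}.$$
Note that $\sqrt d\,x/s=c_2(s/d)^\theta$. Since $\sigma_1$ and $v_1$ are independent, Lemmas 6 and 7(b) give
$$P(F_S)\ge(cs/d)^{\theta s}\ge m^{-n(1-\varepsilon)-o(1)}.$$
Thus $X=\sum_S1_{F_S}$ has $EX\to\infty$.

Events with disjoint index sets are independent. For any other pair $S\ne S'$, Lemma 9 gives $P(F_S\cap F_{S'})\le C^sP(F_S)P(F_{S'})$. At most a fraction $n^2/m$ of all pairs intersect, so
$$\frac{\operatorname{Var}X}{(EX)^2}\le\frac1{EX}+\frac{n^2C^s}m\to0.$$
With high probability, some $F_S$ therefore occurs.

Also with high probability, the first $n+1$ blocks of $\Phi$ form a matrix whose $M$ singular values are all at least $c\sqrt d$. Regard $v_1=v_1(S)$ as a vector in $\mathbb R^{md}$. There is then a vector $z$ on those $n+1$ blocks with $\Phi z=-\Phi v_1$ and $\|z\|\le Cx/\sqrt d$. By (7),
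$$D(v_1+z)\ge\big(qc_0/2-Cc_2^q\big)\sqrt{s/d}>0$$
if $c_2$ is small enough. So $v_1+z$ is bad, and $M^*\ge p+s$. □

*Proof of Theorem 3.* Failure on a subset of the blocks implies failure on all of them. Hence the case $\lambda\to\infty$ follows from the case $\lambda\to\lambda_0$ by discarding blocks and then letting $\lambda_0\to\infty$. Passing to subsequences, we may assume that $\lambda$ is bounded, so that $m^n=O(d^{\theta s})$. Implied constants may now depend on $s$ and on this bound.

Put
$$\ell=\log^2d,\qquad \delta=\frac1{\sqrt d\,\log d},\qquad x_0=d^{-1/2-\theta}\ell^{2/q},\qquad y_0=d^{-1/2-\theta/4},$$
and define
$$F_S^\pm=\Big\{\big(\sigma_1(S)/\sqrt d\big)^q\le D(v_1(S))\pm\delta,\quad\Delta(v_1(S))\le\ell/\sqrt d\Big\}.$$
By (7), either event implies $\sigma_1(S)\le x_0$.

*Step 1: the probability of the unions.* Condition on $v_1$ and apply Lemma 7(c), followed by Lemma 6(a) and (b). This gives
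$$P(F_S^\pm)=(1+o(1))\frac{(pd)^{s/2}}{s!}\,E\big(D(v_1)\pm\delta\big)_+^{s/q}=(1+o(1))\,\kappa\,d^{-\theta s}.$$

We use the Poisson approximation of Arratia, Goldstein, and Gordon [18]. Suppose that each event $F_S$ is independent of the family of events outside a neighborhood of $S$. Then the probability that none occurs differs from $\exp(-\sum_S P(F_S))$ by at most $b_1+b_2$. Here $b_1$ sums $P(F_S)P(F_{S'})$ over neighboring pairs, including $S=S'$, and $b_2$ sums $P(F_S\cap F_{S'})$ over distinct neighboring pairs.

Take intersecting sets as neighbors. By Lemma 9,
$$b_1+b_2=O\big(\lambda\,m^{n-1}d^{-\theta s}\ell^{2s/q}\big)=O\big(\lambda\,d^{-\theta s/n}\ell^{2s/q}\big)=o(\lambda).$$
Therefore
$$P\Big(\bigcup_SF_S^\pm\Big)=(1+o(1))(1-e^{-\lambda}). \tag{19}$$

*Step 2: a good event.* Let $Q_S$ be an $M\times s$ matrix, depending only on $\Phi_S$, whose columns are an orthonormal basis of the orthogonal complement of $\Phi_S(v_1^\perp)$. Their span contains $\Phi_Sv_1$.

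Outside an event of probability $o(\lambda)$, the conclusions of Lemma 10 hold, and every $S$ has the following properties.

* $J(S)\le\ell$. This follows from (11).
* If $\sigma_1(S)\le x_0$, then $\sigma_2(S)>y_0$. Indeed, two applications of Lemma 7(a) bound the probability of a violation by $O((\sqrt d\,x_0)^s(\sqrt d\,y_0)^{s+2})=o(d^{-\theta s})$.
* For each $j\notin S$, all singular values of the $s\times d$ Gaussian matrix $Q_S^T\Phi_j$ equal $(1+O(d^{-1/4}))\sqrt d$. A violation has probability $O(e^{-\sqrt d/2})$.

We work on this good event. Suppose that $\sigma_1(S)\le x_0$ and that $u$ is a unit vector with $\|\Phi_Su\|=O(x_0)$. Choose the sign of $v_1$ so that $\langle u,v_1\rangle\ge0$. Then
$$\|u-v_1\|\le2\|\Phi_Su\|/y_0=O(d^{-3\theta/4}\ell^{2/q}).$$
With $j=\lfloor\ell\rfloor+1$, (10) and (12) give $\Delta(v_1)\le C_0\sqrt{j/p}\le\ell/\sqrt d$ and
$$|\langle u,B_iu\rangle-\langle v_1,B_iv_1\rangle|\le C\|\Phi_Su\|+2C_0\sqrt{j/p}\,\|u-v_1\|=O(d^{-1/2-\theta/2}).$$
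Near equal block norms, $D$ is a Lipschitz function of the squared block norms. Hence
$$\langle u,v_1\rangle=1-O(d^{-\theta/2}),\qquad D(u)=D(v_1)+o(\delta),\qquad D(v_1)=O(\ell/\sqrt d). \tag{20}$$

*Step 3: failure implies some $F_S^+$.* Let $h$ be bad, with $S$ and $u=h_S$ as in the proof of Lemma 10. By (14), $\sigma_1(S)\le\|\Phi_Su\|\le x_0$, so (20) applies. Multiply $\Phi h=0$ by $Q_S^T$ and use (17):
$$\sigma_1(S)\langle u,v_1\rangle\le\sum_{j\notin S}\|Q_S^T\Phi_j\|\,\|h[j]\|\le(1+O(d^{-1/4}))\sqrt d\,D(u)^{1/q}.$$
By (20), $(\sigma_1(S)/\sqrt d)^q\le D(v_1)+o(\delta)$. So $F_S^+$ occurs.

*Step 4: any $F_S^-$ implies failure.* Suppose that $F_S^-$ occurs, and fix $j\notin S$. Choose $z\in\mathbb R^d$ with
$$Q_S^T(\Phi_Sv_1+\Phi_jz)=0,\qquad\|z\|\le(1+O(d^{-1/4}))\,\sigma_1(S)/\sqrt d.$$
By the definition of $Q_S$, there is $w\perp v_1$ with $\Phi_S(v_1+w)+\Phi_jz=0$. Dividing by $\|v_1+w\|\ge1$ gives a null vector $h$. Its restriction $u=h_S$ is a unit vector, and its only other possibly nonzero block satisfies $\|h[j]\|\le\|z\|$.

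Since $\|\Phi_Su\|=\|\Phi_jh[j]\|=O(x_0)$, (20) applies. Thus
$$D(h)\ge D(u)-\|z\|^q\ge D(v_1)-\big(\sigma_1(S)/\sqrt d\big)^q-o(\delta)>0,$$
and $h$ is bad.

On the good event, failure therefore lies between $\bigcup F_S^-$ and $\bigcup F_S^+$. The theorem follows from (19). □

**Remark 11.** The confidence level asked for in [1] is $1-1/\binom mk$. Under the assumptions of Theorem 2(ii), the bound (15) reaches this level for large $d$ with $2kd+\lfloor(3/2+\varepsilon)\Lambda\rfloor$ measurements. The calculation is the one used for the upper bound in (4).

## 4. Numerical Examples

The following values come from the formulas, not from simulations. The critical exponent satisfies $q_k\sim(2k)^{-1/2}$ as $k\to\infty$.

| $k$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $q_k$ | 0.500 | 0.405 | 0.350 | 0.313 | 0.212 | 0.070 |

Take $k=1$ and $q=1/4$, so that $\theta=1$. If $m=\lfloor d^\gamma\rfloor$ with $\gamma>0$ and $2\gamma$ not an integer, then $M^*=2d+\lfloor2\gamma\rfloor$ with high probability.

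At the first boundary, $m\sim b\sqrt d$, formula (6) gives $\kappa=3/256$ for $s=1$. Hence
$$P(M^*=2d)\to e^{-3b^2/512},\qquad P(M^*=2d+1)\to1-e^{-3b^2/512}.$$

## 5. Conclusion

For fixed $k$ and $q<q_k$, with $d\to\infty$ and $\log m=o(d)$, the Gaussian measurement bound of [1] can be replaced by the two-sided count (4). The exponent $q_k$ is sharp, since above it a surplus proportional to $d$ is unavoidable.

The results concern global minimizers and uniform recovery, and give no guarantee for iteratively reweighted least squares. The lower bounds above $2kd$ are proved for Gaussian matrices only. We have not treated $q=q_k$, growing $k$, or the asymptotics of $M^*$ when $\log m$ is comparable to $d$.

## References

[1] Z. Han, J. Wang, J. Jing, and H. Zhang, "A simple Gaussian measurement bound for exact recovery of block-sparse signals," *Discrete Dynamics in Nature and Society*, Article ID 104709, 2014.

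[2] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, Article ID 035020, 2008.

[3] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Transactions on Information Theory*, vol. 55, pp. 5302–5316, 2009.

[4] Y. Wang, J. Wang, and Z. Xu, "Restricted $p$-isometry properties of nonconvex block-sparse compressed sensing," *Signal Processing*, vol. 104, pp. 188–196, 2014.

[5] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *Journal of Complexity*, vol. 26, pp. 629–640, 2010.

[6] U. Ayaz, S. Dirksen, and H. Rauhut, "Uniform recovery of fusion frame structured sparse signals," arXiv:1407.7680.

[7] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Transactions on Signal Processing*, vol. 57, pp. 3075–3085, 2009.

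[8] M. Stojnic, "Block-length dependent thresholds in block-sparse compressed sensing," arXiv:0907.3679.

[9] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," arXiv:1011.5936.

[10] Q. Sun, "Recovery of sparsest signals via $\ell^q$-minimization," *Applied and Computational Harmonic Analysis*, vol. 32, pp. 329–341, 2012.

[11] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366, 2001.

[12] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Lecture Notes in Mathematics*, vol. 1317, pp. 84–106, 1988.

[13] P. Harremoës and F. Topsøe, "Inequalities between entropy and index of coincidence derived from information diagrams," *IEEE Transactions on Information Theory*, vol. 47, pp. 2944–2960, 2001.

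[14] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 9, pp. 543–560, 1988.

[15] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," *SIAM Journal on Matrix Analysis and Applications*, vol. 27, pp. 603–620, 2005; arXiv:0810.0800.

[16] S. J. Szarek, "Condition numbers of random matrices," *Journal of Complexity*, vol. 7, pp. 131–149, 1991.

[17] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *The Annals of Statistics*, vol. 8, pp. 937–957, 1980.

[18] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: the Chen–Stein method," *The Annals of Probability*, vol. 17, pp. 9–25, 1989.
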